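# Loss Balancing for Any Number of Groups: One Convex Program and a Sharp Hardness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Loss (EL) asks that the losses of a predictor on different social groups differ by at most $\gamma$. The constraint is non-convex even for convex losses. Khalili, Zhang and Abroshan (2023) found the global optimum by a sequence of convex programs, assuming that there are two groups and that each is the better-off group under its own best model. We find the global optimum with one convex program, for any number of groups and under a weaker assumption. We also prove a converse: every instance on which the program fails extends to a family of intractable instances. For logistic regression, we remove the assumption on the group-optimal models and determine an explicit threshold, which depends on the overlap of the groups' feature distributions. If $\gamma$ is at least the threshold, the program is optimal whatever the labels are. For every smaller $\gamma$, the problem is NP-hard.

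## 1 Introduction

Predictive models inform decisions about credit, hiring and medical care, and a model with a small average error can still serve one population much worse than another. Group fairness notions address this by constraining a statistic across groups. Statistical parity and equal opportunity constrain prediction rates. Equalized Loss (Zhang et al., 2019) constrains the loss itself, so it also applies to regression and probability estimation.

Training under EL is a non-convex problem. Khalili et al. (2023) showed that their algorithm `ELminimizer` nevertheless converges to the global optimum. To our knowledge, this is still the strongest guarantee for general convex losses. It has two restrictions. The sensitive attribute must be binary, and a model trained on one group alone must favor that group. The second condition fails, for example, when one group has much noisier labels.

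We make the following contributions.

- We give one convex program that finds the optimal EL predictor for any number of groups, under a condition that is strictly weaker than the earlier one even for two groups (Theorem 3.3).
- For regularized logistic regression, we prove global optimality with no condition on the labels whenever $\gamma$ is at least an explicit threshold (Theorem 4.2). We also give a dimension-free finite-sample guarantee (Theorem 4.3).
- We show that these results are best possible. Any gap between the program and the true optimum yields an exponential query lower bound for convex losses (Theorem 5.1) and NP-hardness for logistic regression (Theorem 5.2). In particular, the threshold is exact (Theorem 5.3).

## 2 Problem Formulation

Let $(X,A,Y)$ be the features, sensitive attribute and label. Here $A\in[K]=\{1,\dots,K\}$, $K\ge2$, and $p_a=\Pr(A=a)>0$. For weights $w\in\mathbb R^d$, let $L_a(w)\in\mathbb R$ be the expected loss of group $a$, including any regularizer. For a probability vector $\alpha$ on $[K]$, write $L_\alpha=\sum_a\alpha_aL_a$. The overall loss is $L=L_p$, and the disparity is
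$$\Delta(w)=\max_aL_a(w)-\min_aL_a(w).$$

**Definition 2.1 ($\gamma$-EL).** For $\gamma\ge0$, the model $w$ satisfies $\gamma$-EL if $\Delta(w)\le\gamma$.

The problem of interest is
$$\mathrm{OPT}=\min_w L(w)\quad\text{s.t.}\quad\Delta(w)\le\gamma,\tag{1}$$
with $\mathrm{OPT}=\infty$ if it is infeasible.

### 2.1 Related Fairness Notions & Algorithms

**EL for two groups.** Let $w_{G_a}$ minimize $L_a$. For strictly convex, differentiable losses and $\gamma=0$, Khalili et al. (2023, Theorem 3.3) solve (1) if $L_a(w_{G_a})\le L_b(w_{G_a})$ for $a\ne b$. For $\gamma>0$, their Theorem 3.4 requires $L_a(w_{G_a})<L_b(w_{G_a})-\gamma$. Both use $O(\log(1/\epsilon))$ constrained convex programs. Two-group least squares is a special case that falls under the generalized trust-region problem (Moré, 1993).

**Minimax fairness.** Martinez et al. (2020) and Diana et al. (2021) minimize the largest group loss. Martinez et al. observe that a Pareto-optimal model with equal losses is minimax. This observation corresponds to the case $\theta=\gamma=0$ of our program.

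**Lagrangian methods.** The reductions approach (Agarwal et al., 2018) and non-convex constrained learning (Chamon et al., 2023) assume an oracle that minimizes the Lagrangian. For EL, that oracle must itself solve a non-convex problem.

**Negative group weights.** Krueger et al. (2021) and Wang et al. (2024) encourage equal risks by allowing negative weights on the losses, and Krueger et al. ask when the resulting risks remain convex. We use this idea, with as much negative weight as convexity permits.

## 3 Optimal Model under $\gamma$-EL for $K$ Groups

The algorithm has a parameter $\theta\in[0,1)$. Throughout, $\rho=\theta/(1-\theta)$. We begin with two assumptions.

**Assumption 3.1.** The function $L_a-\theta L_b$ is strictly convex for all $a,b\in[K]$, including $a=b$, and $L$ has a minimizer.

Under the convexity assumption of Khalili et al., one can always take $\theta=0$. A larger $\theta$ is available when the losses have comparable curvature, in the sense of relative smoothness (Lu et al., 2018).

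**Assumption 3.2.** Let $\alpha,\beta$ be any probability vectors with disjoint supports. If $L_\alpha-\theta L_\beta$ has a minimizer $v$ that violates $\gamma$-EL, then $L_a(v)\le L_b(v)$ for some $a\in\operatorname{supp}\alpha$ and some $b\in\operatorname{supp}\beta$.

For $\theta=0$, this says that if a model trained on a mixture of groups is unfair, then no held-out group does better than all the training groups. For $K=2$, it reads
$$L_a(v_a)\le L_b(v_a)+\gamma\quad\text{whenever $a\ne b$ and $v_a$ minimizes }L_a-\theta L_b.\tag{2}$$
At $\theta=0$ we have $v_a=w_{G_a}$, so the hypotheses of both earlier theorems imply (2).

> **Algorithm 1** (`ELrelax`)
>
> **Input:** $\gamma$, $\theta$.
>
> 1. Solve the following convex program in $w\in\mathbb R^d$ and $t\in\mathbb R^K$:
> $$V=\min\sum_ap_at_a\quad\text{s.t.}\quad t_a-t_b\le\gamma,\quad L_a(w)-\theta L_b(w)\le t_a-\theta t_b\quad\forall a,b.\tag{3}$$
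> 2. Let $w_\theta$ be the optimal $w$. Report success if $\Delta(w_\theta)\le\gamma$.
>
> **Output:** $w_\theta$, $V$.

Intuitively, the program may add a fictitious loss $t_a-L_a(w)\ge0$ to each group. However, every group must receive at least $\theta$ times what any other group receives.

**Theorem 3.3 (Optimality of Algorithm 1).** *Under Assumption 3.1, problem (3) has a unique solution, and $L(w_\theta)\le V\le\mathrm{OPT}$. If Algorithm 1 succeeds, then $w_\theta$ is the unique global solution of (1). Otherwise, $V<\mathrm{OPT}$. The algorithm succeeds in each of the following cases:*

1. *Assumption 3.2 holds.*
2. *Some $w_0$ satisfies $L(w_0)-\min L\le(\rho+\min_ap_a)\,(\gamma-\Delta(w_0))$.*

*For $K=2$, it succeeds if and only if (2) holds.*

Assumption 3.2 therefore need not be checked in advance, since step 2 certifies optimality.

**Complexity Analysis.** Let $M(w)=\max_aL_a(w)$ and $x_+=\max\{x,0\}$. Eliminating $t$ turns (3) into the unconstrained minimization of
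$$\Phi=L+\sum_cp_c\,(M-L_c-\gamma)_++\rho\,(\Delta-\gamma)_+\tag{4}$$
(Lemma A.1). Since $\Phi$ is nondecreasing in $\theta$ and equals $L$ at fair models, success at one value of $\theta$ implies success at every larger admissible value.

Suppose that every $L_a-\theta L_b$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient. By Lemma A.2, $\Phi$ is then a finite maximum of functions that have these two constants multiplied by $1+\rho$. For such a maximum, the method of Nesterov (2004, Section 2.3) reduces the optimality gap by a factor $2(1-\kappa^{-1/2})^i$ in $i$ steps. A step linearizes each $L_a$ in (3) and adds a quadratic proximal term, so it is a quadratic program. Hence $O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations per group suffice.

**Regularization.** Let $L_a=R_a+\eta\|w\|^2$ with $\eta>0$, where $R_a$ is convex with a $\Lambda$-Lipschitz gradient. Then Assumption 3.1 holds whenever $\rho\Lambda<2\eta$, so some $\theta>0$ is always admissible.

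## 4 Logistic Regression under $\gamma$-EL

We now dispense with Assumption 3.2. Let $Y\in\{-1,1\}$, $\mathbb E\|X\|<\infty$, $\eta>0$ and $\ell(z)=\log(1+e^{-z})$, and set
$$R_a(w)=\mathbb E\{\ell(Yw^TX)\mid A=a\},\qquad L_a(w)=R_a(w)+\eta\|w\|^2.$$
The model $w=0$ is fair, so $\mathrm{OPT}\le\log2$. Let $P_a$ be the law of $X$ given $A=a$.

**Definition 4.1 (Overlap).** The groups have overlap $\theta$ if $P_a\ge\theta P_b$ as measures for all $a,b$.

This is a form of the strict overlap condition of causal inference. It places no restriction on the labels, and every distribution has overlap $0$. For $u\ge0$, define
$$h(u)=\frac{u}{1+e^u},\qquad H=\ell+h,\qquad h^*=\max_{u\ge0}h(u),\qquad F(k)=\max_{u\ge0}\{H(u)+kh(u)\}.$$
The thresholds are
$$\gamma_2(\theta)=\frac{1-\theta}{1+\theta}\,F(\theta),$$
$$\gamma_K(\theta)=(1-\theta)\max\left\{\frac{F(1/\theta)}{1+\theta},\ \frac{F(1)+h^*/\theta}{1+2\theta}\right\}\quad(K\ge3),$$
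with $\gamma_K(0)=\infty$ for $K\ge3$. The threshold is the same for all $K\ge3$.

**Theorem 4.2.** *If the groups have overlap $\theta$, then Assumption 3.1 holds and*
$$L(w_\theta)\le\mathrm{OPT},\qquad\Delta(w_\theta)\le\max\{\gamma,\gamma_K(\theta)\}.$$
*In particular, Algorithm 1 finds the global solution of (1) whenever $\gamma\ge\gamma_K(\theta)$.*

A *dataset* is a finite list of examples with rational features, identified with its empirical distribution. On a dataset, $\Phi$ is an explicit strongly convex function. The ellipsoid method therefore computes $w_\theta$ and $V$ to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.

**Learning with Finite Samples.** A sample need not inherit the overlap of its population. The next theorem requires overlap only in the population.

**Theorem 4.3.** *Suppose that the groups have overlap $\theta$, that $\|X\|\le r$, and that $p$ is known. A polynomial-time algorithm using $T(T+1)$ independent samples per group returns $\bar w$ with*
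$$\mathbb E\|\bar w-w_\theta\|^2\le\frac{(1+2\rho)(1+r/\sqrt\eta)\big(2+\sqrt{2\log(2K)}\big)}{\eta\sqrt T}.$$

## 5 Beyond the Convex Program

We next ask whether another efficient method could succeed where Algorithm 1 fails. Our answers convert the gap $\mathrm{OPT}-V$ into hardness, a pattern known from Raghavendra (2008) and Vondrák (2013).

**Theorem 5.1 (Convex losses).** *Take differentiable losses that satisfy Assumption 3.1 and on which Algorithm 1 fails. For every $\epsilon>0$ there is $\tau>0$ such that the following holds for all $n$. There are differentiable losses $L^u_a$ on $\mathbb R^{d+n}$, indexed by unit vectors $u\in\mathbb R^n$ and satisfying Assumption 3.1, with these properties:*

1. *$L^u_a(w,0)=L_a(w)$. For all $\alpha,\beta$, the minimizers of $L^u_\alpha-\theta L^u_\beta$ are the points $(v,0)$ where $v$ minimizes $L_\alpha-\theta L_\beta$.*
2. *Some $\gamma$-EL model has overall loss at most $V+\epsilon$.*
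3. *For uniformly random $u$, any randomized algorithm making $T$ value and gradient queries outputs a $\gamma$-EL model of loss below $\mathrm{OPT}$ with probability at most $(T+1)e^{-n\tau^2/2}$.*

*Here $V$ and $\mathrm{OPT}$ refer to the original losses.*

Consider any hypothesis stated in terms of the group losses at the minimizers in item 1. Assumption 3.2 is of this kind, and so is the assumption of Khalili et al. when $\theta=0$. If such a hypothesis admits one instance on which Algorithm 1 fails, then it admits instances requiring exponentially many queries.

**Theorem 5.2 (Logistic regression).** *Fix rational $\theta,\gamma,\eta$ and a dataset $\mathcal D$ with overlap $\theta$ whose values satisfy $V<\mathrm{OPT}$. For every $0<\epsilon<(\mathrm{OPT}-V)/2$, there is $\delta\in(0,\epsilon)$ such that the following cases are NP-hard to distinguish:*

- *some $\gamma$-EL model has loss at most $V+\epsilon$;*
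- *every $(\gamma+\delta)$-EL model has loss at least $\mathrm{OPT}-\epsilon$.*

*The input is a dataset with overlap $\theta$, obtained from copies of $\mathcal D$ by adding new features and a $\delta$ fraction of new examples.*

**Theorem 5.3 (The threshold is exact).** *Fix $K\ge2$ and rational $\theta\in[0,1)$, $\eta>0$ and $0\le\gamma<\gamma_K(\theta)$. For some $\epsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within additive error $\epsilon$ on datasets with $K$ groups and overlap $\theta$.*

## 6 Examples

**An optimum outside the Pareto front.** Let $L_1=w^2+2$, $L_2=(w+1)^2$ and $\gamma=0$. The only fair model is $w=1/2$. Group 1 is disadvantaged even at its own minimizer, and all iterates of `ELminimizer` lie in $[-1,0]$. In contrast, $v_1=\rho$ and $v_2=-1-\rho$. So (2) holds, and Algorithm 1 returns $1/2$, for every $\theta\in[1/3,1)$.

**Values of the threshold.**

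| Overlap $\theta$ | 0 | 0.2 | 0.5 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $K=2$ | 0.69 | 0.47 | 0.25 | 0.091 | 0.044 |
| $K\ge3$ | $\infty$ | 1.29 | 0.37 | 0.103 | 0.047 |

**Limitations and Societal Impact.** The results are theoretical, and we report no experiments. The lower bounds are worst-case. The hard datasets use features of large norm and, for $K\ge3$, may have very unequal group sizes. Features that reveal the group force the overlap to be $0$. Finally, an optimal EL model can be worse for every group than some unfair model, as in the first example. This should be weighed before imposing EL.

## 7 Conclusion

One convex program finds the optimal EL predictor for any number of groups, under a condition weaker than the one previously needed for two. Each of its failures gives rise to intractable instances. For logistic regression, this locates the exact tolerance at which the problem passes from NP-hard to polynomial time.

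## A Appendix: Proofs

Let $\mathcal Z=\{z\in\mathbb R^K:z_a\ge\theta z_b\ \forall a,b\}$. Taking $a=b$ shows that its elements are nonnegative. We often use $\theta(1+\rho)=\rho$. At a given $w$, a group is *top* if its loss is largest and *bottom* if its loss is smallest. Theorem 3.3 rests on two lemmas.

**Lemma A.1.** *Fix $w$ and let $\xi=(\Delta-\gamma)_+$. The componentwise smallest feasible $t$ in (3) is $t_a=\max\{L_a,M-\gamma\}+\rho\xi$. Its objective value is $\Phi(w)$.*

**Proof.** With $z_a=t_a-L_a$, the second family of constraints says $z\in\mathcal Z$. The entries of the stated $t$ differ by at most $\gamma$, and $\rho\xi\le z_a\le(1+\rho)\xi$. So it is feasible. If $\xi=0$, then $z=0$, which is smallest.

Suppose $\xi>0$. Take any feasible $t$, a top group $a$ and a bottom group $b$. From $t_a-t_b\le\gamma$ we get $z_b\ge z_a+\xi\ge\theta z_b+\xi$, so $z_b\ge(1+\rho)\xi$. Hence $z_c\ge\rho\xi$ for every $c$. Also $t_c\ge t_a-\gamma\ge M-\gamma+\rho\xi$. These two bounds prove minimality. ∎

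**Lemma A.2.** *The function $\Phi$ is a finite maximum of "pieces" of the form $(1+\rho)(L_{\alpha'}-\theta L_b)+\text{const}$, where $\alpha'$ is a probability vector. Under Assumption 3.1, it has a unique minimizer $w_\theta$. If $\Delta(w_\theta)>\gamma$, then $w_\theta$ also minimizes*
$$L_\pi+\rho(L_\alpha-L_\beta)\tag{5}$$
*for some probability vectors $\alpha,\beta,\pi$. At $w_\theta$, these are supported on the top groups, the bottom groups, and the groups with loss at least $M-\gamma$, respectively.*

**Proof.** For $a,b\in[K]$, $S\subseteq[K]$ and $s\in\{0,1\}$, define the piece
$$L+\sum_{c\in S}p_c(L_a-L_c-\gamma)+s\rho(L_a-L_b-\gamma).\tag{6}$$
It is at most (4) term by term, and at each $w$ some piece attains equality. Up to a constant, (6) equals $L_\pi+s\rho(L_a-L_b)$, where $\pi$ is obtained from $p$ by moving the mass of $S$ to $a$. Adding $\rho L_b$ gives nonnegative coefficients with sum $1+\rho$, which proves the stated form.

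Under Assumption 3.1, every piece is strictly convex, and so is $\Phi$. The convex function $L$ has a unique minimizer, so its sublevel sets are bounded. Since $\Phi\ge L$, the minimizer $w_\theta$ exists.

The subdifferential of a finite maximum of finite convex functions is the convex hull of the subdifferentials of the active ones. Thus $w_\theta$ minimizes a convex combination $\Psi$ of active pieces. Suppose $\Delta(w_\theta)>\gamma$. In an active piece, termwise equality forces $S$ to contain the nonempty set $\{c:L_c<M-\gamma\}$ and forces $a$ to be top. If $\rho>0$, it also forces $s=1$ and $b$ to be bottom. If $\rho=0$, we may choose $s$ and $b$ in this way. Averaging gives (5). ∎

**Proof [Theorem 3.3].** The lemmas give existence and uniqueness. Since $\Phi\ge L$, with equality exactly at fair models, we have $L(w_\theta)\le V\le\mathrm{OPT}$. Every fair $w\ne w_\theta$ has $L(w)=\Phi(w)>V$, and $\mathrm{OPT}$ is attained when it is finite. This proves the claims about success and failure.

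Now suppose $\Delta(w_\theta)>\gamma$. We show that neither condition holds.

1. Put $\alpha'=(\pi+\rho\alpha)/(1+\rho)$. By (5), $w_\theta$ minimizes $L_{\alpha'}-\theta L_\beta$. Groups in $\operatorname{supp}\alpha'$ have loss at least $M-\gamma$, and groups in $\operatorname{supp}\beta$ have loss below $M-\gamma$. So the supports are disjoint and Assumption 3.2 fails.

2. The second condition implies $\Delta(w_0)\le\gamma$. In each piece (6) used in $\Psi$, the weights on the constraint terms total at least $\rho+\min_ap_a$. Therefore
$$\min L<\Phi(w_\theta)=\Psi(w_\theta)\le\Psi(w_0)\le L(w_0)-(\rho+\min_ap_a)(\gamma-\Delta(w_0)),$$
which contradicts that condition.

Finally, let $K=2$ and suppose (2) fails at $v_a$. Near $v_a$ we have $\Phi=(1+\rho)(L_a-\theta L_b)+\text{const}$. By convexity $w_\theta=v_a$, which is unfair. ∎

**Proof [Theorem 4.2].** Since $\ell(-z)=\ell(z)+z$, the function $R_a-\theta R_b$ equals $\int\ell(w^Tx)\,d(P_a-\theta P_b)$ plus a linear function. It is therefore convex, and the regularizer gives Assumption 3.1. It remains to show that $\Delta=\Delta(w_\theta)>\gamma$ implies $\Delta\le\gamma_K(\theta)$.

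**Step 1: a stationarity inequality.** Evaluate all losses at $w_\theta$. Write $E_af=\mathbb E\{f(|w_\theta^TX|)\mid A=a\}$, and extend $E_a$, $R_a$ and $P_a$ linearly to mixtures. For every real $z$,
$$\ell(z)-z\ell'(z)=H(|z|),\qquad\ell(z)\ge\ell(|z|).$$
Hence $R_a-w_\theta^T\nabla R_a=E_aH$ and $R_a\ge E_a\ell$. By (5), the gradient of $R_\pi+\rho(R_\alpha-R_\beta)$ is $-2\eta w_\theta$. It follows that
$$R_\pi+\rho\Delta\le E_\pi H+\rho(E_\alpha H-E_\beta H).\tag{7}$$

**Step 2: two groups.** Let $a$ be top and $b$ bottom. Both $\pi$ and $\alpha$ are concentrated on $a$, and $R_a\ge\Delta+E_b\ell$. Multiplying (7) by $1-\theta$ gives
$$\Delta\le E_aH-\theta E_bH-(1-\theta)E_b\ell.$$
By overlap, $P_a=\mu_1+\theta\mu_2$ and $P_b=\theta\mu_1+\mu_2$, where $\mu_1=(P_a-\theta P_b)/(1-\theta^2)$ and $\mu_2=(P_b-\theta P_a)/(1-\theta^2)$ are nonnegative measures of mass $1/(1+\theta)$. The right-hand side equals
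$$(1-\theta)\int(H+\theta h)\,d\mu_1-(1-\theta)\int\ell\,d\mu_2\le\gamma_2(\theta).$$

**Step 3: more groups.** We may assume $\theta>0$. Put $k=1/\theta$. Since $R_\pi\ge E_\pi\ell$, (7) gives
$$\Delta\le E_\alpha H-E_\beta H+E_\pi h/\rho.\tag{8}$$
The three mixtures also have overlap $\theta$. So their vector of densities, divided by its largest entry, lies in $[\theta,1]^3$. Let $\chi_S$ be the vertex of this cube that equals $1$ on $S$ and $\theta$ elsewhere. Every point of the cube is a convex combination of the vertices with continuous (multilinear) weights. The two constant vertices are multiples of $\chi_{\{1\}}+\chi_{\{2,3\}}$. Hence
$$(P_\alpha,P_\beta,P_\pi)=\sum_S\chi_S\,\mu_S$$
for nonnegative measures $\mu_S$ indexed by the six nonempty proper subsets of $\{1,2,3\}$. Let $m_S$ be the mass of $\mu_S$. The right-hand side of (8) is $(1-\theta)\sum_S\int f_S\,d\mu_S$, with the following integrands.

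| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{2,3\}$ | $\{1,3\}$ | $\{1,2\}$ |
|---|---|---|---|---|---|---|
| $f_S$ | $H+h$ | $-\ell$ | $kh$ | $(k-1)h-\ell$ | $H+kh$ | $h$ |
| $\sup f_S$ | $F(1)$ | $0$ | $kh^*$ | $J$ | $F(k)$ | $h^*$ |

The table defines $J$, and $J\le(k-1)h^*$.

The identity $\sum_Sm_S\chi_S=(1,1,1)$ implies that $m_{\{i\}}-m_{\{i\}^c}$ does not depend on $i$. So $m$ is a nonnegative combination of the indicators of five families: the three complementary pairs, all singletons, and all two-element sets. Over these families, $\sum\chi_S$ is the constant vector with entry $1+\theta$, $1+2\theta$ or $2+\theta$, respectively. Thus $\Delta/(1-\theta)$ is at most the largest of
$$Q:=\frac{F(k)}{1+\theta},\qquad\frac{F(1)+kh^*}{1+2\theta},\qquad kh^*,\qquad\frac{F(k)+J+h^*}{2+\theta},\qquad\frac{F(1)+J}{1+\theta}.$$
The first two are the terms in $\gamma_K(\theta)$. The third is at most $Q$, because $F(k)\ge(k+1)h^*=(1+\theta)kh^*$. The numerator of the fourth is at most $(1+\theta)Q+kh^*\le(2+\theta)Q$.

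**Step 4: the fifth term.** We show that $F(1)+J\le F(k)$. Let $G=H+h$. Differentiation shows that $G$ and $h$ each increase and then decrease. Their maximizers $u_1$ and $u_2$ satisfy $2u_1=1+e^{-u_1}$ and $u_2=1+e^{-u_2}$. Hence $0.73<u_1<0.74$ and $1.27<u_2<1.28$, and
$$h(u_1)=u_1-\tfrac12>0.23,$$
$$G(u_1)=\log(2u_1)+2u_1-1<0.873,\qquad G(u_2)=\log u_2+2u_2-2>0.779.$$
Fix $u\ge0$. If $h(u)\le h(u_1)$, then
$$G(u_1)+(k-1)h(u)-\ell(u)\le G(u_1)+(k-1)h(u_1)\le F(k).$$
Otherwise $u<2.2$, because $h(2.2)<0.22$. Then $\ell(u)>\ell(2.2)>0.1$, so the same left-hand side is at most $G(u_2)+(k-1)h(u_2)\le F(k)$. Taking the supremum over $u$ completes the proof. ∎

**Proof [Theorem 4.3].** Since $\eta\|w_\theta\|^2\le\Phi(0)<1$, the point $w_\theta$ lies in the ball of radius $D=\eta^{-1/2}$. On this ball, the logistic loss of an example lies in $[0,1+rD]$.

Start at $w_1=0$. At step $i$, estimate every $R_a(w_i)$ from $T$ fresh samples, and choose a piece $\Psi_i$ of largest estimated value. Such a piece is read off from (4). Its coefficients on the $R_a$ have $\ell_1$ norm at most $1+2\rho$. So Hoeffding's maximal inequality gives
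$$\mathbb E\{\Phi(w_i)-\Psi_i(w_i)\}\le2(1+2\rho)(1+rD)\sqrt{\log(2K)/(2T)}.$$
One more sample per group gives an unbiased estimate $g_i$ of $\nabla\Psi_i(w_i)$, with $\|g_i\|\le\Gamma:=(1+2\rho)r+2\eta D$. Take a gradient step of size $D/(\Gamma\sqrt T)$ and project onto the ball.

Telescoping $\|w_i-w_\theta\|^2$ gives $\sum_{i\le T}g_i^T(w_i-w_\theta)\le D\Gamma\sqrt T$. By convexity and $\Psi_i(w_\theta)\le V$, we get $\frac1T\sum_i\mathbb E\,\Psi_i(w_i)\le V+D\Gamma/\sqrt T$. Also $D\Gamma\le2(1+2\rho)(1+rD)$.

Let $\bar w$ be the average of $w_1,\dots,w_T$. Since $\Phi-\eta\|\cdot\|^2$ is convex,
$$\eta\|\bar w-w_\theta\|^2\le\Phi(\bar w)-V\le\frac1T\sum_i\Phi(w_i)-V.$$
Adding the two bounds proves the claim. ∎

**Proof [Theorem 5.1].** We hide a random direction, in the manner of Nemirovski and Yudin (1983). Let $(w_\theta,t)$ solve (3), and put $z_a=t_a-L_a(w_\theta)$. Then $z\in\mathcal Z$, and $\bar z=\max_az_a>0$ because $w_\theta$ is unfair. For $\tau\in(0,1)$, let $\sigma=2\tau\bar z/(1-\theta)$ and
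$$g(y)=u^Ty-\tau\|y\|,\qquad\psi=(g_+)^2,\qquad L_a^u(w,y)=L_a(w)+z_a\psi(y)+\sigma\|y\|^2.$$
The function $\psi$ is continuously differentiable. On the convex set $\{g>0\}$,
$$\nabla^2\psi=2\nabla g\nabla g^T+2g\nabla^2g\succeq-\frac{2\tau g}{\|y\|}I\succeq-2\tau I.$$
Outside that set, $\psi=0$. So $\psi+\tau\|y\|^2$ has a nondecreasing derivative along every line and is convex.

Since $0\le z_a-\theta z_b\le\bar z$, the function $(z_a-\theta z_b)\psi+2\tau\bar z\|y\|^2$ is strictly convex. It is also nonnegative and vanishes at $0$. This proves Assumption 3.1 and item 1.

At $(w_\theta,u/(1-\tau))$ we have $\psi=1$, and the group losses are $t_a+\sigma/(1-\tau)^2$. Choosing $\tau$ small proves item 2.

For item 3, run the algorithm on the losses $L_a(w)+\sigma\|y\|^2$, which do not depend on $u$. For fixed $y$, we have $\Pr\{g(y)>0\}\le e^{-n\tau^2/2}$ (Ball, 1997, Lemma 2.2). So, except with the stated probability, $g\le0$ at all $T$ queries and at the output $(w,y)$. In that event the run on $L^u$ is identical. Its output has disparity $\Delta(w)$ and loss at least $L(w)$. If it is fair, its loss is at least $\mathrm{OPT}$. ∎

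Theorem 5.2 needs one more lemma. It combines the cut gadget of Gupta et al. (2013, Claim 4.2) with tensor amplification, as used for matrix norms by Bhaskara and Vijayaraghavan (2011).

**Lemma A.3.** *Fix a rational $\delta\in(0,1)$. Given rational $N\times n$ matrices $B$ and $C$, the following cases are NP-hard to distinguish.*

- *Yes: some $y^0$ has $\|By^0\|_1=1$ and $\|y^0\|_2\le\|Cy^0\|_1\le\delta$.*
- *No: $\|By\|_1\le\delta\|Cy\|_1$ for all $y$.*

**Proof.** Let $\mathrm{mc}$ be the largest fraction of the edges of a graph that lie in a cut. There are rationals $0<c_2<c_1\le1$ such that distinguishing $\mathrm{mc}\ge c_1$ from $\mathrm{mc}\le c_2$ is NP-hard (Håstad, 2001). Take a graph on $[q]$ with edge set $E$ and no isolated vertices. For $y=(y_0,\dots,y_q)$, define $B_1$ and $C_1$, with one row per absolute value, by
$$\|B_1y\|_1=|E||y_0|+\sum_{ij\in E}|y_i-y_j|,\qquad\|C_1y\|_1=\sum_{i=1}^q\deg(i)\big(|y_i|+|y_i-y_0|\big).$$

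We claim that $\|B_1y\|_1\le\omega\|C_1y\|_1$, where $\omega=(1+\mathrm{mc})/2$. For $x\in\mathbb R$, let the binary vector $y^{(x)}$ mark the coordinates of $y$ that $x$ separates from $0$. Each norm at $y$ is the integral over $x$ of its value at $y^{(x)}$, so it suffices to treat binary $y$. Let $S=\{i\ge1:y_i=1\}$.

- If $y_0=1$, the norms are $|E|+\mathrm{cut}(S)$ and $2|E|$.
- If $y_0=0$, they are $\mathrm{cut}(S)$ and $2\sum_{i\in S}\deg(i)\ge2\,\mathrm{cut}(S)$.

This proves the claim. A maximum cut gives a binary $y^*$ that attains equality, with $\|y^*\|_2\le2|E|=\|C_1y^*\|_1$.

For any matrix $W$, applying the claim once per row of $W$ gives $\|(B_1\otimes W)y\|_1\le\omega\|(C_1\otimes W)y\|_1$. Replacing one factor at a time yields $\|B_1^{\otimes j}y\|_1\le\omega^j\|C_1^{\otimes j}y\|_1$, with equality at $(y^*)^{\otimes j}$.

Put $\omega_i=(1+c_i)/2$, and choose a constant $j$ with $(\omega_1/\omega_2)^j\ge\delta^{-2}$. Take $B=\delta\omega_2^{-j}B_1^{\otimes j}$ and $C=C_1^{\otimes j}$, padded with zero rows. If $\mathrm{mc}\le c_2$, we are in the No case. If $\mathrm{mc}\ge c_1$, a multiple of $(y^*)^{\otimes j}$ gives the Yes case. ∎

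**Proof [Theorem 5.2].**

**Step 1: construction.** Let $(w_\theta,t)$ solve (3) for $\mathcal D$, and put $z_a=t_a-L_a(w_\theta)+\epsilon/2$. Then $z$ is in the interior of $\mathcal Z$. For small $\zeta>0$, the $K$ vectors $z+\zeta(e_j-\mathbf 1/K)$ are interior, are linearly independent, and have average $z$. Approximating them gives an invertible rational matrix $Z$ with columns in $\mathcal Z$, such that $s^0=Z^{-1}z\in(0,1)^K$. Fix a rational $c>0$ with $c\sum_j(1+Z_{aj})\le1-\theta$ for all $a$.

Let $\delta$ be a small rational, and take $B,C$ from Lemma A.3. Add $K$ blocks of $n$ features, with weights $y^1,\dots,y^K$. Keep the group proportions. In group $a$, an example comes from $\mathcal D$ with probability $1-\delta$, with its new features set to zero. Otherwise it has a uniformly random label, and its feature vector is drawn as follows. For each $j\le K$ and $i\le N$:

- with probability $c/N$, block $j$ is $\frac{2N}{c\delta}$ times row $i$ of $C$;
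- with probability $cZ_{aj}/N$, block $j$ is $\frac{2N}{c\delta}$ times row $i$ of $B$.

All other coordinates are zero. The remaining probability, which lies in $[\theta,1]$, goes to the zero vector.

This distribution has overlap $\theta$, because the columns of $Z$ lie in $\mathcal Z$. Its probabilities have a common denominator of size $O(N)$, so it is a dataset of polynomial size. Since $\frac12(\ell(x)+\ell(-x))=|x|/2+\ell(|x|)$, its group losses are
$$L'_a=L_a(w)+\sum_jZ_{aj}\|By^j\|_1+\sum_j\big(\|Cy^j\|_1+\eta\|y^j\|^2\big)-\delta R_a(w)+\varepsilon_a(y),\tag{9}$$
where $\varepsilon_a$ is continuous and $0\le\varepsilon_a\le\delta\log2$. The constants in $O(\delta)$ below do not depend on $\delta$, $B$ or $C$.

**Step 2: the Yes case.** Set $w=w_\theta$ and $y^j=s_jy^0$, with $s\in[0,1]^K$. By (9),
$$L'_a=L_a(w_\theta)+(Zs)_a+r_a(s),$$
where $r$ is continuous and uniformly $O(\delta)$. For small $\delta$, the map $s\mapsto s^0-Z^{-1}r(s)$ sends the cube into itself. Brouwer's theorem gives a fixed point, at which $L'_a=t_a+\epsilon/2$ for every $a$. This model satisfies $\gamma$-EL and has loss $V+\epsilon/2$.

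**Step 3: the No case.** Suppose $(w,y)$ satisfies $(\gamma+\delta)$-EL and has loss below $\mathrm{OPT}-\epsilon<1$. Then $\eta\|w\|^2\le1$ and $\sum_j\|Cy^j\|_1\le1$, so $\sum_j\|By^j\|_1\le\delta$. The second sum in (9) is nonnegative and is the same for all groups. Hence, on $\mathcal D$,
$$\Delta(w)\le\gamma+O(\delta),\qquad L(w)\le\mathrm{OPT}-\epsilon+O(\delta).$$
If such $w$ existed for arbitrarily small $\delta$, a limit point would be fair with loss at most $\mathrm{OPT}-\epsilon$, which is impossible. So a sufficiently small constant $\delta$ works in both cases. ∎

**Proof [Theorem 5.3].** By Theorems 3.3 and 5.2, it suffices to find one dataset on which Algorithm 1 fails.

**Step 1: reduction to a witness.** Call a finitely supported distribution a *witness* if $d=1$, the overlap is $\theta$, and, without regularization, $w=1$ is the unique minimizer of $\Phi$ and violates $\gamma$-EL. We allow $p_a=0$ here, which preserves the convexity of $\Phi$.

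For a witness and small $\zeta>0$, we have $\Delta>\gamma$ on $[1-\zeta,1+\zeta]$ and $\Phi(1)<\Phi(1\pm\zeta)$. These conditions force an unfair minimizer, and they survive small perturbations. The overlap constraints define a rational polytope, so we can make all features and probabilities rational and all $p_a$ positive. We can also add the regularizer $\eta w^2/T^2$ for a large integer $T$. Multiplying the features by $T$ then gives the required dataset with regularization $\eta$.

In the witnesses below, the features are positive, and $E_af$ denotes $\int f\,dP_a$. All labels are $+1$, except that group 1 has label $-1$ with probability $\nu$, independently of $X$. Thus
$$R_1(1)=E_1\ell+\nu E_1X,\qquad R_1'(1)=-E_1h+\nu E_1X.$$
The same formulas hold for the other groups with $\nu=0$. Splitting a group into identical subgroups does not change $\Phi$. So it suffices to treat $K=2$, and $K=3$ with $\gamma>0$.

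**Step 2: two groups.** On two points $0<u<U$, take $P_1=(1,\theta)/(1+\theta)$ and $P_2=(\theta,1)/(1+\theta)$. Set $\nu=(E_1h-\theta E_2h)/E_1X\in[0,1/2]$. The strictly convex function $R_1-\theta R_2$ is then stationary at $1$. As $U\to\infty$,
$$R_1(1)-R_2(1)\to\frac{1-\theta}{1+\theta}\big(H(u)+\theta h(u)\big).$$
Since $\gamma<\gamma_2(\theta)$, this difference exceeds $\gamma$ for suitable $u$ and $U$. Near $1$ we then have $\Phi=(1+\rho)(R_1-\theta R_2)+\text{const}$, so this is a witness.

**Step 3: three groups.** We may assume $\theta>0$. Indeed, $\gamma_3(\theta)\to\infty$ as $\theta\to0$, and hardness for a positive overlap implies hardness for overlap $0$. Take $p=(0,0,1)$. Use the first or second choice below, according to which term attains the maximum in $\gamma_3(\theta)$.

- Let $u>0$ maximize $H+h/\theta$. On $(u,U)$, take $P_1=P_3=(1,\theta)/(1+\theta)$ and $P_2=(\theta,1)/(1+\theta)$.
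- Take the three points $(u_1,U,u_2)$, with $u_1,u_2$ as in the proof of Theorem 4.2. Let $P_i$ give mass $1/(1+2\theta)$ to the $i$-th point and $\theta/(1+2\theta)$ to each other point.

For large $U$, both choices have $E_1\ell\ge E_3\ell>E_2\ell$. Define $\nu$ by
$$\nu E_1X=E_1h-E_2h+E_3h/\rho.$$
The right-hand side is bounded. It is also positive, because $P_3+\rho(P_1-P_2)$ is a probability measure on positive points. Since $E_1X\to\infty$ as $U\to\infty$, we have $\nu\in(0,1)$ for large $U$.

The strictly convex function $R_3+\rho(R_1-R_2)$ is now stationary at $1$. At that point $R_1>R_3>R_2$, and
$$R_1-R_2=E_1H-E_2H+E_3h/\rho\to\gamma_3(\theta)\quad\text{as }U\to\infty.$$
So for large $U$ we can choose $\gamma'$ with $\max\{\gamma,R_1-R_3\}<\gamma'<R_1-R_2$. For the tolerance $\gamma'$, we have $\Phi=R_3+\rho(R_1-R_2-\gamma')$ near $1$. This is a witness for $\gamma'$.

Finally, mix every group with a point mass at $X=0$ of weight $1-\gamma/\gamma'$. This preserves overlap, multiplies all losses by $\gamma/\gamma'$, and adds a common constant. The result is a witness for $\gamma$. ∎
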